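# Round-Robin Integer Balancing under Weight Constraints Is PSPACE-Complete to Predict, Even in the Presence of Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the round-robin algorithms of Rikos and Hadjicostis, which balance a digraph with integer weights in prescribed intervals over links that delay or drop packets. An instance specifies the digraph, the intervals, and the order in which each node serves its edges. We show that, for every fixed rational drop probability $q\in[0,1)$, predicting the final weight of one edge is PSPACE-complete. It is also PSPACE-hard to approximate the median number of iterations on $n$ nodes within a factor $2^{c\sqrt n}$, where $c>0$ depends on $q$. The hard instances are feasible, use only the weights 1 and 2, and contain a single unit of surplus; their degrees are unbounded. Although every link is unreliable, the algorithm evaluates a quantified Boolean formula on them with exponentially small error probability. Both results also hold for the delay-tolerant algorithm under a fixed constant delay. Finally, deciding whether bounded delays can affect the final weights of that algorithm is PSPACE-complete.

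## I. INTRODUCTION

Many coordination tasks in a network depend on the weights that the nodes place on their directed links. A weighted digraph is *balanced* when the weight entering each node equals the weight leaving it. Balance underlies average consensus on digraphs [2]. When each weight is confined to an interval, a balanced assignment is a feasible circulation in the sense of network flow theory [3].

Distributed balancing with unconstrained integer weights is well understood [4], [5]. With delays bounded by $\bar\tau\ge1$, the nodes finish in $O(n^6\bar\tau)$ iterations, and their final weights do not depend on the delays [6, Thm. 4.5]. For interval constraints, Rikos and Hadjicostis let a node with surplus raise its outgoing weights and lower its incoming weights in round-robin order, skipping saturated edges [7]. They extended this rule to packet drops and delays in [8] and [1]. The guarantee in [1] is finite termination (almost surely, under drops), and the number of iterations is left as an open question.

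One might hope to improve this guarantee to a polynomial bound, an efficiently computable estimate of the running time, or a usable description of the final weights. In this paper we show that, for arbitrary edge orders, the first is impossible and the other two are PSPACE-hard. This holds at every fixed drop rate below one, on instances that a centralized method solves with one augmenting path. We also show that independence from delays not only fails under constraints, but is PSPACE-complete to recognize.

The closest earlier work concerns rotor walks, in which each node forwards a token along its edges in cyclic order. Without capacities, such a walk covers an undirected graph in polynomial time [9]. On digraphs, predicting its destination is the ARRIVAL problem, which lies in NP ∩ coNP [10]. Prediction becomes PSPACE-complete with richer deterministic gadgets [11], [12]. Hardness is also known when designated random nodes are added to reliable switches [13]. Our setting has two further obstacles: an edge that has been crossed can next be crossed only backwards, and every move of every node can fail.

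Hardness of predicting a particular algorithm for an easy problem is known for the simplex method [14], and our results are in that spirit. We use Bennett's uncomputation of scratch values [15] and von Neumann's idea of replacing an unreliable wire by a bundle [16].

Section II fixes the model and Section III states the results. Section IV describes the algorithms as a token walk. Section V constructs a hard network for reliable links, and Section VI makes it robust to packet drops. Section VII completes the proofs and Section VIII concludes.

## II. NOTATION AND BACKGROUND

We write $\mathbf 1[\cdot]$ for an indicator and $\mathbb Z_3$ for the integers modulo 3.

### A. Flow/Weight Balancing

An *instance* consists of a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n$ nodes, integer limits $1\le l_e\le u_e$ on each edge, and an ordered list of the incident edges at each node. It is *feasible* if some balanced integer flow respects the limits.

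The tail of an edge $e$ stores its flow $f_e$, and the head stores a *perceived* flow $f_e^{(p)}$. Both start at $l_e$. The balance $b_v$ of a node is its in-flow minus its out-flow. The perceived balance $b_v^{(p)}$ uses perceived flows on the incoming edges. The total imbalance is $\varepsilon=\sum_v|b_v|$.

### B. The Round-Robin Algorithms

In each iteration, a node with $b_v^{(p)}>0$ scans its list cyclically from a pointer. It requests a unit increase on an outgoing edge, or a unit decrease on an incoming edge, whenever its stored value and the limits allow. It stops after $b_v^{(p)}$ requests and leaves the pointer at the next entry. Let $c_e^+$ be the total increase requested by the tail of $e$ in this iteration, and $c_e^-$ the total decrease requested by its head.

**Algorithm 1 of [1] (delays).** Each endpoint applies its own request at once, and applies the other endpoint's request when it arrives.

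**Algorithm 2 of [1] (drops).** Two packets are exchanged for each edge in every iteration.

1. The head sends $f_e^{(p)}-c_e^-$. The tail sets $f_e\leftarrow f_e^{(p)}-c_e^-+c_e^+$ if this packet arrives, and $f_e\leftarrow f_e+c_e^+$ otherwise.
2. The tail sends the new $f_e$. The head sets $f_e^{(p)}\leftarrow f_e$ if this packet arrives, and $f_e^{(p)}\leftarrow f_e^{(p)}-c_e^-$ otherwise.

Values are projected onto $[l_e,u_e]$. The projection is never active in our instances.

### C. Modeling Time Delays and Packet Drops

A *delay profile bounded by* $\bar\tau$ assigns each packet a delay in $\{0,\dots,\bar\tau\}$. Links are *$q$-lossy* if each packet is dropped with probability at most $q$, conditionally on all earlier iterations. This includes the independent, link-dependent drops of [1] with rates at most $q$. We write $p=1-q$.

### D. Problem Formulation

The *termination time* $K$ is the first time at which all perceived balances vanish and $f^{(p)}=f$. Nothing changes afterwards, and we denote the final flows by $f^*$. We ask how hard it is to predict $f^*$ and $K$ given the entire instance.

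## III. MAIN RESULTS

Deciding the truth of a quantified Boolean formula (QBF) is PSPACE-complete [17]. Our main theorem makes the balancing algorithms perform this task.

**Theorem 1.** *Fix a rational $q\in[0,1)$. There are a constant $C$ and a polynomial $\mu$ with the following property. Given a QBF $\Phi$ and an integer $M\ge\mu(|\Phi|)$, one can construct, in time polynomial in $M$, a feasible instance and an edge $e^\star$. The instance has $n\le CM^2$ nodes and initial imbalance $\varepsilon=2$, and each interval is $[1,1]$ or $[1,2]$. On any $q$-lossy links, Algorithm 2 terminates and satisfies the following with probability at least $1-2^{-M}$:*

1. *if $\Phi$ is true, then $f^*_{e^\star}=2$ and $K\ge2^{4M}$;*
2. *if $\Phi$ is false, then $f^*_{e^\star}=1$ and $K\le2^{2M}$.*

*Algorithm 1 satisfies the same statements under every delay profile bounded by $\bar\tau$, with the upper bound on $K$ multiplied by $\bar\tau+1$.*

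**Theorem 2.** *Consider Algorithm 2 with independent drops of fixed rational probability $q\in[0,1)$, or Algorithm 1 with a fixed constant delay. There is $c>0$ such that:*

1. *Deciding whether the algorithm terminates with $f_e^*=u_e$ with probability greater than $1/2$ is PSPACE-complete. It remains hard when this probability is promised to be within $2^{-c\sqrt n}$ of 0 or 1.*
2. *Approximating the median of $K$ within a factor $2^{c\sqrt n}$ is PSPACE-hard.*
3. *For infinitely many $n$, some feasible instance with limits in $\{1,2\}$ has $K\ge2^{c\sqrt n}$ with probability at least $1-2^{-c\sqrt n}$.*

**Theorem 3.** *Fix $\bar\tau\ge1$. Deciding whether two delay profiles bounded by $\bar\tau$ can make Algorithm 1 terminate with different flows is PSPACE-complete. Hardness holds for feasible instances with initial imbalance 4 and intervals $[1,1]$ and $[1,2]$.*

**Remark 1.** Unless NP = PSPACE, the final flows have no characterization that can be verified in polynomial time, even on perfect links. Otherwise one could guess the flows and verify them, which would place the problem of Theorem 2(1) in NP.

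## IV. INTEGER FLOW BALANCING AS A TOKEN WALK

**Definition 1.** A *token network* is a connected loopless multigraph with distinct nodes $s$ and $t$. Each edge is *owned* by one endpoint, and $s$ initially owns at least one edge. Each node has a cyclic list of its edges and a pointer.

A token starts at $s$ and stops at $t$. Any other holder *attempts* the first edge it owns, scanning from its pointer, and moves the pointer just past that edge. If the attempt *succeeds*, both the token and the ownership of the edge pass to the other endpoint. If it *fails*, only the pointer changes. In the *reliable walk*, all attempts succeed.

Suppose that the network is a simple graph and that $s,t$ are not adjacent. We obtain an instance as follows.

- Replace each edge by a *flexible* edge with interval $[1,2]$, directed away from its initial owner, and a reverse *rigid* edge with interval $[1,1]$.
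- Add a rigid edge from $t$ to $s$.
- Start each list at its initial pointer, and append the rigid edges.

This digraph is strongly connected. Initially $b_s=1$, $b_t=-1$, and all other nodes are balanced.

**Proposition 1.** *On this instance, both algorithms perform the token walk and terminate exactly when the token reaches $t$.*

1. *Under Algorithm 1, every attempt succeeds and lasts between 1 and $\bar\tau+1$ iterations.*
2. *Under Algorithm 2 on $q$-lossy links, every attempt lasts at least one iteration. Conditionally on the past, it succeeds with probability at least $p$ and has expected duration at most $1/p$.*

*If the reliable walk reaches $t$, the instance is feasible.*

*Proof.* Rigid edges are always skipped. Call $(f_e,f_e^{(p)})$ the state of a flexible edge. Only the tail can request a change in state $(1,1)$, and only the head in state $(2,2)$. These two states represent ownership.

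Inductively, between attempts every flexible edge is in one of these states, and
$$b_v^{(p)}=\mathbf 1[\text{the token is at }v]-\mathbf 1[v=t].$$
Hence the holder makes exactly one request, on the first edge it owns. All other edges keep their states, whichever packets are lost. While the requested edge is in state $(2,1)$, no node has positive perceived balance. The attempt ends in state $(1,1)$ with the token at the tail, or in state $(2,2)$ with the token at the head.

Under Algorithm 1, the attempt succeeds when the request arrives. Under Algorithm 2, an increase succeeds at once if the tail's packet arrives, and a decrease succeeds at once if the head's packet arrives. From $(2,1)$ the edge moves to $(1,1)$ if the head's packet arrives, moves to $(2,2)$ if only the tail's packet arrives, and otherwise stays. Thus each iteration ends the attempt with probability at least $p$.

When the token reaches $t$, the flows are balanced and within their limits, which proves feasibility. ∎

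**Remark 2.** The transition $(2,1)\to(1,1)$ can undo an increase. On an edge entering $t$, it raises $\varepsilon$ from 0 to 2. The monotonicity of $\varepsilon$ asserted in [1, Prop. 6] therefore fails for Algorithm 2 as written, and we do not use it. This is why our definition of $K$ involves the perceived values.

**Remark 3.** A token network with $m$ edges has at most $2^m$ token positions, $2^m$ ownership patterns and $2^{2m}$ pointer settings. A reliable walk that reaches $t$ repeats no configuration, so it makes at most $2^{4m}$ moves.

## V. HARD NETWORK FOR RELIABLE LINKS

We first express a QBF as a program in which information moves in one direction only. We then implement this program by a token network.

### A. Triangular Programs

**Definition 2.** A *triangular program* has registers $z_1,\dots,z_R\in\mathbb Z_3$, initially zero, and a sequence of *gates*
$$z_j\leftarrow z_j+\mathbf 1[z_i\ne\alpha],\qquad i<j,\quad\alpha\in\mathbb Z_3 .$$
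We call $z_i$ the *control* and $z_j$ the *target*. A *round* executes the sequence once, and rounds are repeated.

**Proposition 2.** *From a QBF $\Phi$ with $\ell$ variables one can construct, in polynomial time, a triangular program with the following behavior. If $\Phi$ is false, then $z_R=0$ at the end of every round. If $\Phi$ is true, then $z_R\ne0$ at the end of one of the first $9^\ell$ rounds.*

*Proof.* Over $\mathbb Z_3$ we have $1=2\sum_\alpha\mathbf 1[z\ne\alpha]$ and $\mathbf 1[z=\alpha]=1-\mathbf 1[z\ne\alpha]$. A constant number of gates can therefore add any function of one register to a later register.

We can also add to a register the output of a NAND circuit whose inputs are bits $\mathbf 1[z_i=\alpha]$ of earlier registers. Insert scratch registers immediately before the target, and write the input bits into them. For each NAND, add its two arguments into one scratch register and write $\mathbf 1[\text{sum}\ne2]$ into the next. Add the output to the target. Then clear the scratch registers by subtracting in reverse order.

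Write $\Phi=Q_\ell X_\ell\cdots Q_1X_1\,\varphi$, and put $\varphi_0=\varphi$ and $\varphi_i=Q_iX_i\,\varphi_{i-1}$. Apart from scratch registers, we use the following, in order:

- a dummy register, always zero, which supplies constants;
- the digits $x_1,r_1,\dots,x_\ell,r_\ell$ of a ternary clock, least significant first;
- accumulators $a_1,\dots,a_\ell$;
- the output $z_R$.

Interpret $X_i$ as $\mathbf 1[x_i=1]$, and let $y_0=\varphi(X_1,\dots,X_\ell)$. For $i\ge1$, let $y_i=\mathbf 1[a_i=2]$ if $Q_i=\forall$, and $y_i=\mathbf 1[a_i\ne0]$ if $Q_i=\exists$. Let $E_i$ be the condition that $x_j=2$ and $r_j=0$ for all $j\le i$. A round does the following.

1. For $i=1,\dots,\ell$, add $\mathbf 1[E_{i-1}]\,\mathbf 1[x_i\ne2]\,y_{i-1}$ to $a_i$.
2. Add $\mathbf 1[E_\ell]\,y_\ell$ to $z_R$.
3. Advance the clock: from the most significant digit down, add 1 to a digit if all less significant digits equal 2.

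We claim that $y_i=\varphi_i(X_{i+1},\dots,X_\ell)$ during Steps 1 and 2 of every round that starts with $E_i$ true. This is clear for $i=0$.

For $i\ge1$, divide the rounds into consecutive blocks of $9^i$. Within a block, $X_{i+1},\dots,X_\ell$ are constant. The condition $E_{i-1}$ holds nine times, with $(x_i,r_i)=(0,0),(1,0),(2,0),(0,1),\dots,(2,2)$. By induction, $a_i$ gains
$$\eta_0,\ \eta_1,\ 0,\ \eta_0,\ \eta_1,\ 0,\ \eta_0,\ \eta_1,\ 0$$
in these rounds, where $\eta_\beta$ is the value of $\varphi_{i-1}$ at $X_i=\beta$. The total is zero modulo 3, so every block starts with $a_i=0$. The condition $E_i$ holds only in the third of these rounds, where $a_i=\eta_0+\eta_1$. This proves the claim, and the case $i=\ell$ gives the proposition. ∎

### B. Construction of the Network

An *instruction* of a node is a block of consecutive edges in its list, all initially owned by that node. Each occurrence of an instruction has its own edges. There are three kinds:

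- an *increment* $\mathrm{inc}(z)$, consisting of two edges $(g,g')$ to the entry node of a register $z$;
- a *signal*, consisting of one edge to a test node;
- an *exit*, consisting of one edge to $t$.

Unless stated otherwise, lists are written starting at the initial pointer.

**Registers.** A register $z$ has an *entry node* $u$, a *wheel* $w$, and three instruction sequences $A_0,A_1,A_2$. The two nodes are joined by edges $e_0,e_1,e_2,e_*$. Initially $u$ owns $e_0$ and $w$ owns the other three. If the instructions $\mathrm{inc}(z)$ in the network are $(g_i,g_i')$ for $i=1,\dots,\kappa$, the lists are
$$u:\ (g_1,\dots,g_\kappa,\ e_2,e_1,e_0,e_*,\ g'_1,\dots,g'_\kappa),\tag{1}$$
$$w:\ (A_1,\ e_1,\ A_2,\ e_2,\ e_*,\ A_0,\ e_0).\tag{2}$$

Take the program of Proposition 2 and discard any register that occurs in no gate. Let $G$ be its number of gates plus one, and let $N$ be the least integer with $3^N>9^\ell(3G)^{R+2}$. For $L\ge0$, the network $H(\Phi,L)$ has the program registers, two timers $F_1,\dots,F_N$ and $T_1,\dots,T_N$, and padding registers $P_0,\dots,P_L$.

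**Gates.** For a gate $\gamma$ with target $z_j$, put
$$I_\gamma=\mathrm{inc}(z_j),\qquad C_\gamma=(\mathrm{inc}(z_j),\mathrm{inc}(z_j)).$$
Append to the program a *final gate* with control $z_R$, parameter $\alpha=0$, and
$$I_\gamma=\mathrm{inc}(T_1),\qquad C_\gamma=\mathrm{inc}(F_1).$$

Each gate $\gamma$, with control $z$ and parameter $\alpha$, has a *test node* $d_\gamma$ with list
$$d_\gamma:\ (\sigma_{\alpha+1},\ \sigma_{\alpha+2},\ \sigma_\alpha,\ \rho,\ I_\gamma).\tag{3}$$
Its pointer starts just after $\sigma_0$. The four signals $\sigma_0,\sigma_1,\sigma_2,\rho$ are specific to $\gamma$. We attach them as follows, processing the gates in program order.

- Append $(C_\gamma,\sigma_{\alpha+1})$ to the sequence $A_{\alpha+1}$ of $z$.
- For $\beta\ne\alpha+1$, append $\sigma_\beta$ to the sequence $A_\beta$ of $z$.
- Append the block $(\rho,\mathrm{inc}(z),\mathrm{inc}(z),\mathrm{inc}(z))$ to the list of $s$.

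**Timers and padding.** For $i<N$, the sequence $A_0$ of $F_i$ is $\mathrm{inc}(F_{i+1})$, and that of $T_i$ is $\mathrm{inc}(T_{i+1})$. The sequence $A_0$ of $F_N$ is an exit $\xi_0$. That of $T_N$ is $(\mathrm{inc}(P_0),\xi_1)$, where $\xi_1$ is another exit. For $i<L$, each of the three sequences of $P_i$ consists of two increments of $P_{i+1}$. All unspecified sequences are empty.

The network is connected. It has $m_0+16L$ edges, where $m_0$ is polynomial in $|\Phi|$. Order its components as follows: $s$; each program register followed by the tests it controls; the $F_i$; the $T_i$; the $P_i$; and $t$. Every instruction addresses a later component than the one containing it.

The next notion is needed for packet drops.

**Definition 3.** An *echo* occurs at $v$ when the token arrives through the edge by which it most recently left $v$. Each edge of $H(\Phi,L)$ has a designated *quiet end*. This is the entry node for the edges in (1), the test node for a signal, and $t$ for an exit.

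### C. Proof of Correctness

A register is *at rest with value* $\beta$ if the following hold:

- $u$ owns only $e_\beta$, and its pointer is at one of $g'_2,\dots,g'_\kappa,g_1$;
- $w$ owns all its edges except $e_\beta$, and its pointer is just after $e_\beta$.

A test is *at rest* if it owns only the edges of $I_\gamma$ and its pointer is just after its *previous signal*, which is initially taken to be $\sigma_0$. All registers and tests start at rest, and all values start at 0.

**Proposition 3.** *In the reliable walk, suppose that a node starts an instruction while all later registers and tests are at rest. Then either the token reaches $t$, or it returns to that node, which again owns the edges of the instruction and has its pointer just past them. On return, all later registers and tests are at rest. Moreover:*

1. *An increment changes the register's value from $\beta$ to $\beta+1$ and executes $A_{\beta+1}$ once.*
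2. *A signal executes $I_\gamma$ once if it precedes the previous signal in (3), and otherwise executes nothing.*
3. *No echo occurs at the quiet end of the arrival edge.*

*Proof.* We use induction from the last component to the first. The case of an exit is immediate.

Consider an increment $(g_i,g_i')$. The token reaches $u$ through $g_i$. By (1), $u$ meets $g_i$ before $e_\beta$ and returns the token. The caller then sends it through $g_i'$, and the next edge that $u$ owns is $e_\beta$.

If $\beta\in\{0,1\}$, the wheel receives the token, executes $A_{\beta+1}$, and returns it through $e_{\beta+1}$. The pointer of $u$ has already passed that edge, so the token leaves through $g_i'$.

If $\beta=2$, the wheel receives the token and returns it through $e_*$, and $u$ sends it back through $e_*$. The wheel executes $A_0$ and returns it through $e_0$. The token then leaves through $g_i'$. In both cases the register is at rest with value $\beta+1$.

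The possible pairs (last departure, next arrival) at $u$ are
$$(g_j',g_i),\ (g_i,g_i'),\ (e_0,e_1),\ (e_1,e_2),\ (e_2,e_*),\ (e_*,e_0).$$
None is an echo.

A test that receives a signal owns that edge and the edges of $I_\gamma$. Its pointer advances to the signal, executing $I_\gamma$ if it passes that block, and the token returns. The signals $\sigma_\beta$ arrive in the cyclic order $\sigma_1,\sigma_2,\sigma_0,\dots$, and each $\rho$ is followed by some $\sigma_\beta$. Consecutive signals are therefore different. This proves statement 2 and excludes echoes on signal edges at the test. ∎

**Proposition 4.** *If $\Phi$ is false, the reliable walk on $H(\Phi,L)$ enters $t$ through $\xi_0$ after at most $2^{4m_0}$ moves. If $\Phi$ is true, it enters $t$ through $\xi_1$ after at least $2^L$ moves.*

*Proof.* Fix a gate $\gamma$ with control $z$ and parameter $\alpha$. By Proposition 3 and (3), the signal $\rho$ executes nothing. An increment of $z$ from value $\beta$ has the following effect through $\gamma$.

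| Case | Instructions executed |
|---|---|
| $\beta=\alpha$ | $C_\gamma$, then $I_\gamma$ |
| $\beta\ne\alpha$, previous signal is $\rho$ | $I_\gamma$ |
| $\beta\ne\alpha$, previous signal is not $\rho$ | none |

For a program gate, these cases give the target three, one and zero increments, respectively.

Consider the block of $s$ for a gate $\gamma$. The node $s$ increments the control three times. The middle case can occur only for $\gamma$, and only at the first of these increments. All other increments of program registers, at any depth of nesting, come in groups of three. Hence the block of a program gate adds $\mathbf 1[z\ne\alpha]$ to its target and preserves all other program registers. The block of the final gate preserves all program registers. One pass through the list of $s$ therefore performs one round.

Each timer reaches its exit during the $3^N$-th increment of its first register. In a round, $s$ issues $3G$ increments. Each increment of a program register directly issues at most $3G$ more, counting those of the tests it signals, and all go to later registers. Thus $F_1$ and $T_1$ together receive at most
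$$\sum_{d=1}^{R+1}(3G)^d\le(3G)^{R+2}$$
increments per round. By the choice of $N$, no exit is used in the first $9^\ell$ rounds. On the other hand, every round increments $z_R$ from value 0 at least once, which advances both timers. So the walk terminates.

If $\Phi$ is false, the middle case never occurs for the final gate. The registers $F_1$ and $T_1$ are incremented in pairs, with $F_1$ first, so the walk uses $\xi_0$. It never enters the padding, and thus coincides with the walk on $H(\Phi,0)$. Remark 3 gives the bound.

If $\Phi$ is true, $T_1$ receives an unpaired increment within the first $9^\ell$ rounds. Before every later pair, it has received more increments than $F_1$. It therefore reaches $3^N$ first, and the walk uses $\xi_1$. The preceding increment of $P_0$ causes $2^L$ increments of $P_L$. ∎

## VI. ROBUST NETWORK FOR PACKET-DROPPING LINKS

A single failed attempt can corrupt the computation above. We therefore give each node many consecutive chances to cross an edge. This creates a new difficulty: after an echo, a node may use its leftover chances to send the token straight back. Since echoes occur at only one end of each edge, we can resolve the conflict by giving the quiet end many more chances than the other end.

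Throughout this section, each attempt succeeds with conditional probability at least $p$. Let $B$ be a positive integer, and put $\theta=p^8$ and $B'=\lceil6B/\theta\rceil$.

### A. Construction of the Network

The network $\widetilde H$ keeps the nodes of $H=H(\Phi,L)$, now called *hubs*. It replaces each edge $e=\{v,v'\}$ by a *channel*, consisting of a new node called the *collector* and one *bundle* of spokes at each end. A *spoke* is a new node adjacent only to its hub and the collector.

The bundle at the quiet end has $2B'$ spokes, and the other bundle has $2B$. As the only exception, a bundle at $t$ has one spoke.

In the list of a hub, $e$ is replaced by the edges to its spokes $\pi_1,\pi_2,\dots$ in increasing order. A pointer at $e$ becomes a pointer at $\pi_1$. The collector lists one bundle in *decreasing* order and then the other in decreasing order, with an arbitrary initial pointer.

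**Definition 4.** A channel is *at rest* if the token is outside it and one spoke is *marked* so that:

1. the collector owns only its edge to the marked spoke;
2. the marked spoke owns only its hub edge;
3. every other spoke owns only its collector edge;
4. each spoke points to the edge it owns.

The channel *belongs to* the hub on the side opposite the marked spoke.

Initially each channel is at rest and belongs to the owner of $e$ in $H$. The graph $\widetilde H$ is simple and $s,t$ are not adjacent, so Proposition 1 applies.

### B. Proof of Correctness

A *probe* starts when a hub attempts the edge to an unmarked spoke. It ends as soon as an attempt leaves the token at a hub. In particular, it ends at once if its first attempt fails.

**Proposition 5.** *Let a hub $v$ probe a channel at rest whose other hub is $v'$.*

1. *The conditional expected number of attempts is at most $1+6p^{-6}$, and the channel is at rest afterwards. If no attempt fails, there are at most seven attempts.*
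2. *If the channel belongs to $v'$, the probe ends at $v$ and the channel still belongs to $v'$.*
3. *If the channel belongs to $v$, then afterwards it belongs to the hub where the probe ends. If that hub is $v'$, we say that the probe crosses.*
4. *Suppose that the channel belongs to $v$, which is about to probe a spoke $\pi_i$ that is not the last in its bundle. With conditional probability at least $\theta$, this probe crosses or the following probe of $\pi_{i+1}$ crosses.*

*Proof.* Let $\pi$ be the probed spoke and $\pi^*$ the marked spoke. The token is confined to the route
$$v,\quad\pi,\quad\text{collector},\quad\pi^*,\quad\text{hub of }\pi^*,$$
because an interior node holding the token owns exactly its two edges on this route. If the token leaves through $\pi$, all ownerships are restored. If it leaves through $\pi^*$, all four edges have changed owner, and $\pi$ becomes the marked spoke. A spoke that the token has left points to its other edge, which it owns. So the channel is at rest, and statements 2 and 3 follow.

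Each spoke alternates its attempts between its two edges. During a run of successes, it can thus send the token to the collector at most once before sending it to a hub. Six consecutive successes therefore end the probe from any interior position. This proves statement 1.

For statement 4, suppose that all attempts succeed. The token passes through $\pi_i$ to the collector. If the collector chooses $\pi^*$, the probe crosses. Otherwise the token returns through $\pi_i$ to $v$, and the collector's pointer is just after $\pi_i$. Because its order is decreasing, the collector now scans the entire opposite bundle before $\pi_{i+1}$. Hence the probe of $\pi_{i+1}$ crosses. At most eight attempts are involved, and they all succeed with probability at least $p^8$. ∎

**Proposition 6.** *Suppose that the reliable walk on $H$ makes $W$ moves, and let $n$ be the number of nodes of $\widetilde H$. There is a failure event of probability at most $W\exp(-\theta B)$ such that:*

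1. *Outside this event, the walk on $\widetilde H$ makes at least $W$ attempts and enters $t$ through the channel of the exit used in $H$.*
2. *At most $nW$ probes occur before failure is declared or $t$ is reached.*
3. *Failure does not occur if all attempts succeed.*

*Proof.* We divide the walk into *phases*, one for each move in $H$. Between phases we maintain the following invariant.

- The token is at the same hub as in $H$.
- Every channel is at rest and belongs to the owner of the corresponding edge in $H$.
- From its pointer, each hub scans a possibly empty *remainder*, followed by the bundle of the edge to which it points in $H$. A nonempty remainder is a final segment of the bundle of its last departure edge, and that channel does not belong to the hub.

Initially all remainders are empty. Suppose that the next move in $H$ goes from $v$ to $v'$ through $e$.

In $\widetilde H$, the hub $v$ first scans its remainder and the bundles of the edges that it skips in $H$. None of these channels belongs to $v$. By Proposition 5(2), the probes all return and no channel changes hands. So $v$ reaches the first spoke of its bundle for $e$.

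Group the subsequent probes of $v$ into *trials*. A trial consists of two consecutive probes, and is cut short if the first one crosses. Each trial crosses with conditional probability at least $\theta$. There are two cases.

*The move in $H$ is not an echo.* The phase ends at the first crossing. We declare failure if the first $B$ trials do not cross. The bundle has enough spokes for these trials, and failure has probability at most $(1-\theta)^B\le\exp(-\theta B)$. Any remainder of $v'$ lies in a different channel, which still does not belong to $v'$.

*The move in $H$ is an echo.* By Proposition 3(3), $v$ is the quiet end of $e$. Thus $v$ has $2B'$ spokes in this channel, while the remainder of $v'$ consists of at most $2B$ spokes of the same channel.

After a crossing, $v'$ probes its remainder. Whenever the token crosses back, $v$ resumes its trials. The phase ends when the token is at $v'$ and that remainder is empty. We declare failure if $v$ needs more than $B'$ trials.

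Each crossing back uses a spoke of the remainder. Failure therefore requires that at most $2B$ of the first $B'$ trials cross. Let $S$ be the number of these trials that cross, counting unperformed trials as crossings. Successive conditioning gives $\mathbb E[2^{-S}]\le(1-\theta/2)^{B'}$. Hence
$$\Pr[S\le2B]\le2^{2B}\exp(-\theta B'/2)\le\exp(-B)\le\exp(-\theta B).$$

In both cases, a completed phase leaves the channel with $v'$. The new remainder of $v$ lies in this channel, so the invariant is restored.

A union bound over the phases gives the failure probability and statement 1. No spoke is probed twice in a phase, which gives statement 2. If all attempts succeed, then every trial crosses, and $B'>2B$ gives statement 3. ∎

## VII. PROOFS OF THE MAIN RESULTS

### A. Proof of Theorem 1

Choose $\mu$ so that $M\ge\max\{8m_0,|\Phi|\}$ and $M$ exceeds a sufficiently large constant depending on $q$. Put $L=4M$. Then $H$ has at most $65M$ edges, so $W\le2^{260M}$ by Remark 3.

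Take $B=\lceil261M/\theta\rceil$. The failure probability in Proposition 6 is then at most $2^{-M-1}$. Since $B$ and $B'$ are $O(M)$, we have $n\le CM^2$ for a constant $C$ depending only on $q$.

Form the instance of Section IV from $\widetilde H$. It is feasible by Propositions 1 and 6(3). Let $e^\star$ be the flexible edge entering $t$ in the channel of $\xi_1$. Its final flow is 2 exactly when the token enters $t$ through it. Propositions 4 and 6 now give both values of $f^*_{e^\star}$, and the bound $K\ge2^{4M}$ when $\Phi$ is true.

If $\Phi$ is false, then $W\le2^{4m_0}\le2^{M/2}$. By Propositions 1, 5(1) and 6(2), the expected number of iterations of Algorithm 2 before failure or termination is at most
$$CM^2\,2^{M/2}\,(1+6p^{-6})/p .$$
For large $M$, Markov's inequality shows that this number exceeds $2^{2M}$ with probability at most $2^{-M-1}$. The total error probability is thus at most $2^{-M}$.

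Under Algorithm 1 all attempts succeed, so there is no failure. When $\Phi$ is false, there are at most $7nW\le2^{2M}$ attempts, each lasting at most $\bar\tau+1$ iterations. ∎

### B. Proof of Theorem 2

Take $c=1/(2\sqrt C)$, so that $c\sqrt n\le M/2$. Theorem 1 gives the hardness in statement 1.

An estimate of the median within a factor $2^{c\sqrt n}$ is at least $2^{7M/2}$ when $\Phi$ is true. When $\Phi$ is false, it is at most $(\bar\tau+1)2^{5M/2}$, where we take $\bar\tau=0$ for Algorithm 2. These ranges are disjoint for large $M$, which proves statement 2. For statement 3, fix a true formula and let $M$ grow.

It remains to prove membership in PSPACE. On any instance, the flows, pointers and pending requests occupy polynomial space. Drops of rational probability can be sampled exactly from fair bits by rejection. By [18], a language accepted with probability greater than $1/2$ by a probabilistic machine using polynomial space, with no time bound, belongs to PSPACE. We apply this to a direct simulation of the algorithm. ∎

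### C. Proof of Theorem 3

For membership, guess the delays of two executions as they run and compare the final flows. This uses nondeterministic polynomial space, which equals PSPACE [19].

For hardness, take two copies of the instance of Theorem 1 with $q=0$, and identify their nodes $t$. Add three nodes $o_1,o_2,o$. In copy $i$, move the endpoint $t$ of $e^\star$ and of its rigid reverse edge to $o_i$. Add flexible edges $o_i\to o$, $o_i\to t$ and $o\to t$, each with a rigid reverse edge. Omitting rigid edges, the new lists are
$$o_i:\ (o_i\to o,\ \ o_i\to t,\ \ e^\star),\qquad o:\ (o_2\to o,\ \ o\to t,\ \ o_1\to o).$$

The digraph is strongly connected, and its initial imbalance is 4. Node $t$ never makes a request. The argument of Proposition 1 applies separately in each copy, so each token follows the same reliable walk under all delays until it leaves its copy.

If $\Phi$ is false, both tokens enter $t$ through their channels for $\xi_0$. The final flows do not depend on the delays.

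Suppose that $\Phi$ is true. With no delays, the two tokens reach $o$ simultaneously. Node $o$ sends one back to $o_2$ and the other to $t$, and $o_2$ forwards its token to $t$. The final flow on $o_1\to t$ is 1.

Now delay only the request from $o_2$ to $o$, by one step. Node $o$ first receives the token from $o_1$. It skips $o_2\to o$, whose perceived flow is still 1, and sends this token to $t$. It sends the second token back along $o_1\to o$, and $o_1$ forwards it to $t$. The final flow on $o_1\to t$ is 2.

All these executions end with balanced flows, so the instance is feasible. Its final flows depend on the delays exactly when $\Phi$ is true. ∎

## VIII. CONCLUSIONS

We have shown that round-robin integer balancing under interval constraints can evaluate quantified Boolean formulas, and can do so reliably at any fixed drop rate below one. For arbitrary edge orders, the finite-termination guarantee of [1] therefore cannot be strengthened to a polynomial bound. Unless P = PSPACE, there is also no polynomial-time method that predicts the final weights, estimates the median running time within a factor $2^{c\sqrt n}$, or tests independence from bounded delays.

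Our construction chooses the edge orders and uses nodes of large degree. It remains open whether prediction under packet drops is equally hard on digraphs of bounded degree, or when the nodes choose their orders at random.
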